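# A Dini-type lower bound for the discretization of Volterra optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of Volterra integral equations with measurable controls. The kernel $f(t,s,x,u)$ is bounded, is Lipschitz in $(s,x)$, and has bounded variation and modulus of continuity $\omega$ in $t$. The costs are Lipschitz in time and state. No convexity or regularity in $u$ is assumed. For every $\omega$ and $N\ge 8$ we construct a scalar problem in which every control with $N$ equal steps misses the optimal value by at least
$$cN^{-1}\Big(1+\int_{1/N}^1\omega(r)\,\frac{dr}{r}\Big)^{1/2}.$$
Dynamic programming on the Euler discretization attains this order if the kernel vanishes on the diagonal $t=s$. For such kernels, therefore, uniform first-order convergence is equivalent to Dini's condition. For general kernels the order is attained outside a borderline range of moduli near $1/\log(1/r)$, and within a power of $\log\log N$ in that range. We also show that Belbas's scheme with Lipschitz controls has worst-case error of order $N^{-1/3}$ relative to the unrestricted optimum, even with the best Lipschitz constant.

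## 1. Introduction.

Control problems with memory are usually solved by allowing one control value on each step of a time grid. We ask how much this can cost. The system is
$$x(t)=x_0(t)+\int_0^t f(t,s,x(s),u(s))\,ds, \qquad\text{--- (1.1)}$$
with $x(t)\in\mathbb R^n$ and $u(t)$ in a compact set $\mathbf U\subset\mathbb R^m$. The functional to be minimized is
$$J(u)=F_0(x(T))+\int_0^T F(t,x(t),u(t))\,dt. \qquad\text{--- (1.2)}$$
We write $J^*$ for its infimum over measurable controls, and $h=T/N$ for the step size.

Belbas [Bel] solved the Euler discretization of this problem by dynamic programming over control histories, and obtained an error estimate $O(h)$. That estimate has two restrictions. The derivative $f_t$ must be bounded. Also, the computed control is compared only with controls having a prescribed Lipschitz constant $L$, and not with $J^*$. We examine how far these restrictions can be removed.

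For ordinary differential equations, first-order convergence holds without convexity or regularity of the controls; see Sandberg [San]. For finitely many control values it follows from the rounding method of [SBD], with a constant depending on the number of values. In these arguments a control value acts on the future through finitely many numbers. In (1.1) it acts through a whole function $t\mapsto f(t,s,x,u)$, whose shape may depend on $u$, as when an investment decision also fixes a delivery schedule. A measurable control can mix infinitely many shapes within one step, while a step control must choose one.

Suppose that these functions have uniformly bounded variation and a common modulus $\omega$, and that the data are Lipschitz in the remaining time and state variables. Our main result, Theorem 4.1, is that step controls can lose
$$c\,h\Big(1+\int_{1/N}^1\omega(r)\,\frac{dr}{r}\Big)^{1/2}. \qquad\text{--- (1.3)}$$
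This applies to every method that returns a step control on the grid, regardless of its computational cost. Theorem 6.1 shows that (1.3) is the exact worst-case order for kernels vanishing on the diagonal. For general kernels the two theorems give the following.

| Modulus in $t$ | Worst-case loss |
|---|---|
| Lipschitz, Hölder, or $(\log\frac1r)^{-\gamma}$ with $\gamma>1$ | of order $h$ |
| $(\log\frac1r)^{-1}$ | at least $c\,h\sqrt{\log\log N}$ |
| $(\log\frac1r)^{-\gamma}$ with $0<\gamma<1$ | of order $h(\log N)^{(1-\gamma)/2}$ |
| bounded variation only | of order $h\sqrt{\log N}$ |

In particular, the Lipschitz restriction on the controls in [Bel] can be dropped. Section 7 shows that keeping it, together with linear interpolation, limits the worst-case accuracy relative to $J^*$ to $h^{1/3}$.

Our methods come from discrepancy theory. We use the three permutations of Newman and Nikolov [NN]. We also use the martingale with which Franks [Fr] proved a root-mean-square lower bound of order $\sqrt{\log N}$ for six permutations. Here the bound is needed in $L^1$, and for continuous functions with a prescribed modulus. The upper bound uses linear dependencies as in [BG], removal of large singular directions as in [La], and the halving argument of [LSV] in its form for families of vectors (see [AB]). To our knowledge, the construction producing the Dini integral and the treatment of the jump on the diagonal in Lemma 5.2 are new.

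## 2. The class of problems and its discretization.

A *modulus* is a nondecreasing concave function $\omega:(0,\infty)\to(0,1]$ with $\omega(1)=1$. The choice $\omega\equiv1$ is allowed and imposes no continuity. Note that $\omega(r)/r$ is nonincreasing. We set
$$\omega_i=\omega(2^{-i}),\qquad \Lambda(N)=\Big(\sum_{0\le i\le\log_2N}\omega_i\Big)^{1/2}. \qquad\text{--- (2.1)}$$
By monotonicity, $\Lambda(N)^2$ is comparable to $1+\int_{1/N}^1\omega(r)\,dr/r$, and $\Lambda(N^2)^2\le2\Lambda(N)^2$.

The class $\mathcal P(\omega,B)$ consists of the problems with Borel data and the following properties.

(i). The quantities $|x_0|$, $\operatorname{Var}x_0$, $|f|$ and $|F(t,0,u)|$ are at most $B$.

(ii). The function $f$ is Lipschitz in $(s,x)$, $F$ is Lipschitz in $(t,x)$, and $F_0$ is Lipschitz, all with constant $B$.

(iii). For every $(s,x,u)$, the function $t\mapsto f(t,s,x,u)$ has variation at most $B$ on $[s,T]$, and
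$$|f(t,s,x,u)-f(t',s,x,u)|\le B\,\omega(|t-t'|).$$

Picard iteration gives a unique bounded trajectory for every Borel control. Since $t\mapsto 1_{t>s}f(t,s,x,u)$ has variation at most $2B$,
$$|x(t)|\le B(1+T),\qquad \operatorname{Var}x\le B(1+2T). \qquad\text{--- (2.2)}$$

With $t_j=jh$, the Euler problem is to minimize
$$J^h=F_0(x^h_N)+h\sum_{j<N}F(t_j,x^h_j,u_j),\qquad x^h_i=x_0(t_i)+h\sum_{j<i}f(t_i,t_j,x^h_j,u_j). \qquad\text{--- (2.3)}$$
Its infimum $V_N$ over $\mathbf U^N$ is the value given by the recursion of [Bel, Section 2].

A *step control* is constant on each $[t_j,t_{j+1})$, and $J_N^*$ denotes the infimum of $J$ over step controls. For any control, $J^h(u)$ means (2.3) with $u_j=u(t_j)$. The positive constants $c,C$ may change from line to line, and never depend on $N$, $m$ or $\mathbf U$.

**Lemma 2.1.** For a step control, $|J(u)-J^h(u)|\le Ch$. If $f$ and $F$ are also $B$-Lipschitz in $u$, then $|J(u)-J^h(u)|\le C(1+L)h$ for every $L$-Lipschitz control.

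*Proof:* We have
$$\sum_j\int_{t_j}^{t_{j+1}}|x(s)-x(t_j)|\,ds\le h\operatorname{Var}x.$$
By (ii) and (2.2), replacing $(s,x(s))$ by $(t_j,x(t_j))$ on each step changes the integrals in (1.1) and (1.2) by at most $Ch$. In the second case, replacing $u(s)$ by $u(t_j)$ adds at most $CLh$. The discrete Gronwall inequality gives a bound of the same order for $\max_i|x(t_i)-x_i^h|$. Both assertions now follow from (ii). ///

## 3. Construction of functions that cannot be balanced.

All constants in this section are absolute. We write $\operatorname{av}|v|$ for the average of the absolute values of the entries of a vector $v$.

**Lemma 3.1.** Let $X_1,\dots,X_k$ be martingale differences for a filtration $(\mathcal F_i)$. Suppose that $\mathbb E(|X_i|\mid\mathcal F_{i-1})\ge c_i$, where the $c_i\ge0$ are constants. Then
$$\mathbb E\Big|\sum X_i\Big|\ge\frac1{25}\Big(\sum c_i^2\Big)^{1/2}.$$

*Proof:* We normalize $\sum c_i^2=1$. Let $M_i$ be the partial sums, $\eta=\mathbb E|M_k|$, and $\phi(x)=\sqrt{1+x^2}$. Let $H(y)=y^2/2$ for $|y|\le1$ and $H(y)=|y|-1/2$ otherwise.

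The expression $\phi(x+y)-\phi(x)-\phi'(x)y$ is always nonnegative. When $|x|\le1$ it is at least $H(y)/12$, because $\phi''\ge1/12$ on $[-2,2]$. Jensen's inequality for $H$, followed by Markov's inequality, gives
$$\mathbb E\phi(M_i)-\mathbb E\phi(M_{i-1})\ge\frac{c_i^2}{24}\,\mathbb P(|M_{i-1}|\le1)\ge\frac{c_i^2}{24}(1-\eta).$$
Summing, we obtain $\eta\ge\mathbb E\phi(M_k)-1\ge(1-\eta)/24$. ///

On the set $Z=\{0,1,2\}^k$, the three orders of [NN] are given by
$$\pi_r(z)=\sum_{i=1}^k3^{-i}\big((z_i+r)\bmod 3\big),\qquad r=0,1,2.$$
Let $\Gamma$ be the matrix with rows $(r,y)\in\{0,1,2\}\times Z$, columns $z\in Z$, and entries $\operatorname{sgn}(\pi_r(y)-\pi_r(z))$.

**Lemma 3.2.** There is $p\in\{0,\frac12\}^Z$ such that $\operatorname{av}|\Gamma e|\ge c\sqrt k$ whenever $e-p$ has integer entries.

*Proof:* We assign residues modulo 1 to words, starting with 0 for the empty word. If $v$ has residue $\rho$, its extensions $v0,v1,v2$ receive $0,\frac12,\rho-\frac12$. Let $p_z\in\{0,\frac12\}$ represent the residue of $z$.

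Write $e(v)$ for the sum of $e_z$ over the words $z$ beginning with $v$. This sum is congruent to the residue of $v$. Hence $|e(v1)-e(v0)|\ge\frac12$ for every word $v$ of length less than $k$.

Suppose that $y$ and $z$ first differ in position $i$. Then $\sum_r\Gamma_{(r,y),z}$ equals $1$ if $z_i\equiv y_i-1$, and equals $-1$ if $z_i\equiv y_i+1\pmod 3$. Thus, with digits taken modulo 3,
$$\sum_r(\Gamma e)_{(r,y)}=\sum_{i=1}^k\big[e(y_1\dots y_{i-1},\,y_i-1)-e(y_1\dots y_{i-1},\,y_i+1)\big].$$
For uniformly random $y$ the brackets are martingale differences; they are the increments used in [Fr]. The $i$-th bracket has absolute value at least $\frac12$ when $y_i=2$. Lemma 3.1 applies with $c_i=\frac16$. ///

Next we divide each column into many small pieces, which will make it continuous without increasing its variation. We use a standard embedding fact (cf. [Sch]): there is an integer $\kappa$ such that, for every $q$, some $\kappa q\times q$ matrix $S$ with entries $\pm1$ satisfies
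$$\operatorname{av}|Sv|\ge\tfrac14|v|_2\quad\text{for all } v\in\mathbb R^q. \qquad\text{--- (3.1)}$$

To see this, choose the entries as independent random signs. For a unit vector $v$, the variables $|(Sv)_b|$ are independent and uniformly subgaussian, with mean in $[3^{-1/2},1]$. Their average lies in $[\frac12,\frac32]$ except with probability $2\exp(-c\kappa q)$. For large $\kappa$, some $S$ has this property on a whole $\frac18$-net of the sphere with at most $17^q$ points. The seminorm $\operatorname{av}|Sv|$ is then at most 2 on the sphere, and so it is at least $\frac12-\frac28$ there.

We also note that a linear function $g$ on an interval $I$, with end values $\alpha,\beta$, satisfies
$$\int_I|g|\ge\tfrac14|I|(|\alpha|+|\beta|)\ge\tfrac14|I|\operatorname{Var}_Ig. \qquad\text{--- (3.2)}$$

**Lemma 3.3.** Let $q,k\ge1$ be integers and $R=3\kappa q3^k$. There is a family of $q3^k$ continuous functions $g$ on $[0,1]$, with numbers $p_g\in\{0,\frac12\}$, having the following properties. Each $g$ is linear between consecutive multiples of $1/(2R+2)$, vanishes at 0 and 1, has integral zero, and satisfies $|g|\le1/q$ and $\operatorname{Var}g\le24\kappa$. Moreover,
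$$\Big\|\sum_g e_g\,g\Big\|_{L^1}\ge c\sqrt{k/q}\quad\text{whenever all } e_g-p_g \text{ are integers}. \qquad\text{--- (3.3)}$$

*Proof:* For $1\le a\le q$ and $z\in Z$, let $v^{a,z}\in\mathbb R^R$ have entries $S_{ba}\Gamma_{(r,y),z}/q$. We order them by $b$, then by $r$, then by $\pi_r(y)$. This sequence consists of $3\kappa q$ monotone runs with values in $[-1/q,1/q]$.

For $v=v^{a,z}$, let $g$ interpolate the values
$$0,\ v_1,\dots,v_R,\ 0,\ -v_1,\dots,-v_R,\ 0$$
at equally spaced nodes, and let $p_g=p_z$. All properties except (3.3) are immediate.

Write $e_a=(e_{a,z})_{z\in Z}$. By (3.1), the Cauchy–Schwarz inequality and Lemma 3.2,
$$\operatorname{av}\Big|\sum_{a,z}e_{a,z}v^{a,z}\Big|\ge\frac1{4q}\operatorname{av}_{r,y}\Big(\sum_a(\Gamma e_a)_{(r,y)}^2\Big)^{1/2}\ge\frac1{4q^{3/2}}\sum_a\operatorname{av}|\Gamma e_a|\ge c\sqrt{k/q}.$$
By (3.2), the norm in (3.3) is at least one quarter of the left-hand side. ///

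We now superpose these families at different scales. Fix $\nu\in\{0,1,\dots,\infty\}$, allowing $\nu=\infty$ only if $\omega(0+)=0$. For $\ell\ge0$, define the *band*
$$I_\ell=\{i\in\mathbb Z:\ 0\le i\le\nu,\ \ 2^{-\ell-1}<\omega_i\le2^{-\ell}\}.$$
A nonempty band is a finite interval of integers $[\alpha_\ell,\beta_\ell]$, and later bands lie to the right of earlier ones. Fix an integer $b_0$ with $2^{b_0}\ge2^{10}\kappa$, and put
$$k_\ell=\max\{0,\lfloor(|I_\ell|-2\ell-b_0)/2\rfloor\}.$$
Since $\sum(\ell+b_0+1)2^{-\ell}$ converges, for every nonempty band $I_{\ell_0}$ we have
$$\sum_{\ell\le\ell_0}k_\ell2^{-\ell}\ge\tfrac12\Lambda(2^{\beta_{\ell_0}})^2-C_1. \qquad\text{--- (3.4)}$$

If $k_\ell\ge1$, we place a copy of the family of Lemma 3.3, with $q=2^\ell$ and $k=k_\ell$, on every dyadic subinterval of $[0,1]$ of length $2^{-\alpha_\ell}$. Only the argument is rescaled, and each function is extended by zero. The resulting family is denoted by $\mathcal G_\ell$; it is empty if $k_\ell=0$.

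Since $2R+2\le8\kappa2^\ell4^{k_\ell}$, the distance $\delta_\ell$ between nodes and the size of the family satisfy
$$\delta_\ell\ge2^{\ell+6-\beta_\ell},\qquad |\mathcal G_\ell|\le1/\delta_\ell\le2^{\beta_\ell-\ell-6}. \qquad\text{--- (3.5)}$$
In particular $\omega(\delta_\ell)>2^{-\ell-1}$. By concavity, every $g\in\mathcal G_\ell$ obeys
$$|g(t)-g(t')|\le2^{1-\ell}\min\{1,|t-t'|/\delta_\ell\}\le4\,\omega(|t-t'|). \qquad\text{--- (3.6)}$$

The next lemma shows that errors made in different bands cannot cancel.

**Lemma 3.4.** Let $e_g$, for $g\in\bigcup_\ell\mathcal G_\ell$, be real numbers with $\sum|e_g|<\infty$. Suppose that $e_g-p_g$ is an integer whenever $g\in\mathcal G_\ell$ and $\ell\le\ell_0$. Then
$$\Big\|\sum_g e_g\,g\Big\|_{L^1}\ge c\Big(\sum_{\ell\le\ell_0}k_\ell2^{-\ell}\Big)^{1/2}.$$

*Proof:* By passing to a limit, it suffices to treat finitely many bands. Only those with $k_\ell\ge1$ contribute. Let $D_\ell=\sum_{g\in\mathcal G_\ell}e_g\,g$, and let $X_\ell$ be obtained by averaging $D_\ell$ over the dyadic intervals of length $2^{-\beta_\ell}$.

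On a dyadic interval $I$ of length $2^{-\alpha_\ell}$, both functions have integral zero. By (3.2) and (3.5),
$$\int_I|D_\ell-X_\ell|\le2^{-\beta_\ell}\operatorname{Var}_ID_\ell\le2^{-\ell-4}\int_I|D_\ell|. \qquad\text{--- (3.7)}$$
All earlier $X_{\ell'}$ are constant on $I$, so the $X_\ell$ are martingale differences on $[0,1]$. For $\ell\le\ell_0$, (3.3) and (3.7) show that the average of $|X_\ell|$ on $I$ is at least $c(k_\ell2^{-\ell})^{1/2}$. Lemma 3.1 therefore gives the required lower bound for $M=\sum X_\ell$.

It remains to compare $M$ with $\sum D_\ell$. Conditional expectations are contractions, so $\|X_\ell\|_1\le2\|M\|_1$. By (3.7), $\|D_\ell\|_1\le3\|M\|_1$. A second use of (3.7) gives $\|\sum D_\ell-M\|_1\le\frac38\|M\|_1$. ///

## 4. The lower bound for step controls.

We have:

**Theorem 4.1.** There are absolute constants $c,B_0>0$ for which the following assertions hold, with $T=4$, $n=1$ and $\mathbf U=[0,1]$.

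(1). For every modulus $\omega$ and every $N\ge8$, some problem in $\mathcal P(\omega,B_0)$ satisfies
$$J_N^*-J^*\ge c\,h\,\Lambda(N). \qquad\text{--- (4.1)}$$

(2). If $\omega(0+)=0$ and $\int_0^1\omega(r)\,dr/r=\infty$, then a single problem in $\mathcal P(\omega,B_0)$ satisfies (4.1) for infinitely many $N$. For this problem $(J_N^*-J^*)/h$ is unbounded.

In both cases the data are continuous, $f$ does not depend on $x$, and $f$ vanishes for $t=s$.

*Proof:* Let $g_1,g_2,\dots$ list the functions of Section 3 band by band, followed by zero functions if the list is finite. Then $g_j\to0$ uniformly. We shall choose masses $\mu_j\ge0$ with $\sum\mu_j\le1$, and we write $\bar g=\sum\mu_jg_j$.

Define $G_{1/j}=g_j$ and $G_0=0$, and extend $G_u$ to $u\in[0,1]$ by linear interpolation in $u$. Let $\Delta(u)$ be the $L^1$ distance from $G_u$ to the compact set $\{0,g_1,g_2,\dots\}$.

We use two continuous cutoffs. The function $\chi_1$ equals 1 on $[0,2]$ and 0 on $[3,4]$. The function $\chi_2$ equals 0 on $[0,1]$ and 1 on $[\frac32,4]$. Both are linear in between. Set $x_0=0$, $F_0=0$ and
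$$\begin{aligned}f(t,s,x,u)&=\chi_1(s)\big[G_u(t-3)-\tfrac25\bar g(t-3)\big],\\ F(t,x,u)&=|x|+\Delta(u)+\chi_2(t)\|G_u\|_{L^1}.\end{aligned} \qquad\text{--- (4.2)}$$
These data are continuous. They belong to $\mathcal P(\omega,B_0)$ by Lemma 3.3 and (3.6). The kernel is zero unless $s<3<t$.

The trajectory vanishes for $t\le3$. Since $\int\chi_1=\frac52$,
$$x(3+\cdot)=\int_0^3\chi_1(s)G_{u(s)}\,ds-\bar g.$$
Consider a control that takes each value $1/j$ for a time $\mu_j$ within $[0,1]$, and is zero otherwise. Its cost is zero, so $J^*=0$.

Now let $u$ be a step control. Since $h\le\frac12$, there is a grid point $t_*\in[\frac32,2]$. On the steps before $t_*$, replace $G_{u(s)}$ by a nearest element of $\{0,g_1,g_2,\dots\}$. After $t_*$, replace it by zero. The resulting change of $x$ in $L^1$ is at most the integral of the last two terms of $F$. Hence there are integers $n_j$, finitely many of them nonzero, such that
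$$J(u)\ge h\Big\|\sum_j(n_j-\mu_j/h)\,g_j\Big\|_{L^1}. \qquad\text{--- (4.3)}$$

For (1), take $\nu=\lfloor\log_2N\rfloor$ and give each $g\in\bigcup\mathcal G_\ell$ the mass $hp_g$. By (3.5), the total mass is at most 1. Since $-p_g\equiv p_g$ modulo 1, Lemma 3.4 applies to (4.3). Together with (3.4), it proves (4.1) if $\Lambda(N)^2\ge4C_1$.

If $\Lambda(N)^2<4C_1$, we use instead the single function $g_1(t)=\min(t,1-t)$ on $[0,1]$, with mass $h/2$. Then (4.3) gives $J(u)\ge h/8$, which suffices.

For (2), take $\nu=\infty$ and give $g\in\mathcal G_\ell$ the mass $4\cdot3^{-\beta_\ell}p_g$. Again the total is at most 1. Let $I_{\ell_0}$ be a nonempty band and $N=3^{\beta_{\ell_0}}$. For $\ell\le\ell_0$, the mass divided by $h$ is an odd multiple of $p_g$, so Lemma 3.4 applies. Finally,
$$\Lambda(2^{\beta_{\ell_0}})^2\ge\tfrac12\Lambda(N)^2\to\infty\quad\text{as }\ell_0\to\infty.$$
Thus (3.4) gives (4.1) for all sufficiently late bands. ///

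## 5. Results on balancing functions of bounded variation.

We turn to the opposite inequality. In this section, functions map $[0,1]$ into $\mathbb R^d$, and $\|\cdot\|$ is the $L^2$ norm. A function has *type* $(A,W)$ if it is given in the form
$$\varphi=a\,1_{(s,1]}+w,$$
where $|a|\le A$, $|w|\le W$, $\operatorname{Var}w\le W$, and $|w(t)-w(t')|\le W\omega(|t-t'|)$. The jump $a$ will represent the value of the kernel on the diagonal.

A coefficient is *fractional* if it lies in $(-1,1)$. We put $m_i=(d+2)2^i$.

**Lemma 5.1.** Let $\varphi_1,\dots,\varphi_M$ have type $(A,W)$, where $M\le4m_i$. Let $\xi\in[-1,1]^M$ and $Y\in L^2$. There is $\xi'\in[-1,1]^M$, with at most $m_i$ fractional entries, such that $D=\sum(\xi'_j-\xi_j)\varphi_j$ satisfies
$$\langle D,Y\rangle=0,\qquad\|D\|^2\le C_d\,(A^2+W^2\omega_i).$$

*Proof:* We may assume $M>m_i$. Let $P$ denote averaging over the $2^i$ dyadic intervals of length $2^{-i}$. The oscillations of $w$ on these intervals are each at most $W\omega_i$, and their sum is at most $W$. Therefore
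$$\|\varphi_j-P\varphi_j\|^2\le2^{1-i}(A^2+W^2\omega_i).$$
The squared singular values of the map $z\mapsto\sum z_j(\varphi_j-P\varphi_j)$ have sum at most $M$ times this bound.

We require $z=\xi'-\xi$ to be orthogonal to the first $2^i$ right singular vectors. We also require $PD=0$ and $\langle D,Y\rangle=0$. These are at most $m_i$ linear equations, and they hold for $\xi'=\xi$. An extreme point of their solution set in the cube has at most $m_i$ fractional entries. Since $|z|^2\le4M$, it satisfies
$$\|D\|^2\le8M^24^{-i}(A^2+W^2\omega_i).\quad ///$$

Applying this lemma once at each scale would give $\sqrt{\log M}$, because the jumps contribute at every scale. To remove that contribution we combine the functions into groups with small total jump. We then take the groups apart gradually as the rounding proceeds.

We distinguish three cases.

(a). All jumps $a$ are zero.

(b). $\omega_i\le C_0(i+1)^{-\gamma}$ for all $i$, with some $\gamma>1$.

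(c). $\omega_i\ge c_0(i+1)^{-\gamma}$ for all $i$, with some $0\le\gamma<1$.

In these cases we set $\Theta(M)=\Lambda(M)$. Otherwise we set
$$\Theta(M)=\Lambda(M)\big(\log\log(16M)\big)^\tau,\qquad \tau=1/\log_2\big(1+\tfrac1{2d}\big).$$
In all cases $\Theta(M^2)\le C\Theta(M)$. Constants may now depend on $d$, and on $C_0,c_0,\gamma$.

**Lemma 5.2.** For $M\ge2$ functions of type $(1,1)$, there are signs $\sigma_j=\pm1$ with $\|\sum\sigma_j\varphi_j\|\le C\Theta(M)$.

*Proof:* Fix positive numbers $1=A_0\ge A_1\ge\cdots$. We construct successive levels of functions, those of level $r$ having type $(A_r,2^r)$. Level 0 consists of the given functions.

To construct level $r+1$, partition the ball $|a|\le A_r$ into at most $K_r=(5A_r/A_{r+1})^d$ sets of diameter at most $A_{r+1}$. For each set, order the level-$r$ functions whose jumps lie in it by their jump times. Pair the first with the second, the third with the fourth, and so on. A pair $\psi=a1_{(s,1]}+w$, $\psi'=a'1_{(s',1]}+w'$ with $s\le s'$ receives the parent
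$$\hat\psi=(a-a')1_{(s',1]}+w-w',\qquad\text{so that}\qquad\psi-\psi'=\hat\psi+a1_{(s,s']}.$$
If the last function is unpaired, its parent is $w$, and the remainder is $a1_{(s,1]}$. The parents form level $r+1$.

A coefficient $\xi\in[-1,1]$ of a parent induces the coefficients $\xi,-\xi$ on its two children, or $\xi$ on its only child. We call the passage from all parents to their children a *descent*. Within each set of the partition, the remainders have disjoint supports. Hence a descent to level $r$ changes the weighted sum by at most $K_rA_r$ in norm. It at most doubles the number of fractional coefficients.

Let $k=\lceil\log_2M\rceil$. Choose integers $0\le r(0)\le\dots\le r(k)$ whose consecutive differences are at most 1. We start at level $r(k)$ with all coefficients zero. For $i=k,k-1,\dots,0$, we descend to level $r(i)$ if necessary, and apply Lemma 5.1 to the functions with fractional coefficients. Their number is at most $2^k$ at the first stage, and at most $2m_{i+1}=4m_i$ afterwards. We take $Y$ to be the sum of the increments $D$ already obtained, so that the squared norms of these increments add.

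At the end, at most $d+2$ fractional coefficients remain. We round them to signs, at a cost of at most $C2^{r(0)}$, and descend to level 0. Since $\omega_0=1$, we obtain
$$\Big\|\sum\sigma_j\varphi_j\Big\|\le C\sum_{r<r(k)}A_r\Big(\frac{A_r}{A_{r+1}}\Big)^d+C\Big(\sum_{i=0}^k\big[A_{r(i)}^2+4^{r(i)}\omega_i\big]\Big)^{1/2}. \qquad\text{--- (5.1)}$$
It remains to choose the parameters.

In case (a), take $r(i)=0$ and use Lemma 5.1 with $A=0$. The terms $A_{r(i)}^2$ are then absent, and the bound is $C\Lambda(M)$.

In case (b), fix $Q\ge2$ with $\log_Q4<\gamma-1$. Take $A_r=Q^{-r}$ and $r(i)=\lfloor\log_Q(i+1)\rfloor$. Then $A_{r(i)}\le Q/(i+1)$ and $4^{r(i)}\le(i+1)^{\log_Q4}$, so all sums in (5.1) are bounded.

In case (c), put $\theta=(1-\gamma)/2$, so that $\Lambda(M)\ge ck^\theta$. Take $Q=2k^{\theta/d}$, $A_r=Q^{-r}$, and $r(i)=\lceil d/\theta\rceil$ for all $i$. The first sum is at most $2Q^d\le C\Lambda(M)$. In the second sum, $A_{r(i)}\le1/k$ and $4^{r(i)}\le C$.

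In the remaining case, put $\lambda=1+\frac1{2d}$ and $A_r=2^{1-\lambda^r}$. The first sum is at most $\sum_r2^{1-\lambda^r/2}<\infty$. Let every $r(i)$ be the least $r\ge0$ with $\lambda^r\ge1+\log_2k$. Then $A_{r(i)}\le1/k$ and $2^{r(i)}\le2(1+\log_2k)^\tau$, which gives the assertion. ///

**Lemma 5.3.** Let $\Phi_0,\dots,\Phi_{N-1}$, $N\ge2$, be random functions of type $(1,1)$, each with a nonrandom jump time. One can select a value $\varphi_j$ of each $\Phi_j$ so that
$$\Big\|\sum_j(\varphi_j-\mathbb E\Phi_j)\Big\|\le C\Theta(N).$$

*Proof:* Choose $b$ with $N\le2^b<2N$, and draw a list of $2^b$ samples of each $\Phi_j$, all independent. The sum of the list averages has mean square distance at most $4N/2^b\le4$ from $\sum\mathbb E\Phi_j$. We fix lists for which this distance is at most 2.

When the lists have length $2^l$, pair the entries within each list. There are at most $N^2$ pairs, and their half-differences have type $(1,1)$. Apply Lemma 5.2 to the half-differences, and keep from each pair the member indicated by its sign. This halves every list and changes the sum of the averages by at most $2^{1-l}C\Theta(N^2)$. Summation over $l=b,\dots,1$ completes the proof. ///

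## 6. Approximate solution of the problem with measurable controls.

We take $d=n+1$. Case (a) now means that $f(s,s,x,u)=0$ identically.

**Theorem 6.1.** For every problem in $\mathcal P(\omega,B)$ and every $N\ge2$,
$$0\le J_N^*-J^*\le Ch\Theta(N),\qquad|V_N-J^*|\le Ch\Theta(N).$$
Every step control $v$ with $J^h(v)\le V_N+h$ satisfies $J(v)\le J^*+Ch\Theta(N)$. The constant depends only on $n,T,B$ and, in cases (b) and (c), on the constants in those conditions.

*Proof:* Let $u$ be any control and $x$ its trajectory. For $v\in\mathbf U$ and $0\le t\le T+1$, define
$$\varphi_{j,v}(t)=\Big(1_{t>t_j}\,f\big(\min(t,T),t_j,x(t_j),v\big),\ \ (t-T)_+\,F(t_j,x(t_j),v)\Big).$$
After rescaling time and dividing by a constant, this function has type $(1,1)$. Its jump is proportional to $(f(t_j,t_j,x(t_j),v),0)$.

We apply Lemma 5.3 to $\Phi_j=\varphi_{j,u(s)}$, with $s$ uniformly distributed in $[t_j,t_{j+1})$. This gives values $v_j\in\mathbf U$ such that
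$$E=h\sum_j(\varphi_{j,v_j}-\mathbb E\Phi_j)\quad\text{satisfies}\quad\|E\|_{L^2(0,T+1)}\le Ch\Theta(N).$$
Let $v(\cdot)$ be the step control with these values, and set
$$R(t)=\int_0^t\big[f(t,s,x(s),v(s))-f(t,s,x(s),u(s))\big]\,ds,$$
$$R_0=\int_0^T\big[F(s,x(s),v(s))-F(s,x(s),u(s))\big]\,ds.$$

We freeze $(s,x(s))$ as in Lemma 2.1 and allow for one incomplete step. This shows that $E(t)$ differs from $(R(\min(t,T)),\,(t-T)_+R_0)$ by at most $Ch$, uniformly in $t$. Considering the intervals $[0,T]$ and $[T,T+1]$ separately, we get
$$\|R\|_{L^1(0,T)}+|R(T)|+|R_0|\le Ch\Theta(N).$$

The trajectory $y$ of $v(\cdot)$ satisfies
$$|y(t)-x(t)|\le|R(t)|+B\int_0^t|y(s)-x(s)|\,ds.$$
By Gronwall's inequality, $\|y-x\|_{L^1}+|y(T)-x(T)|\le Ch\Theta(N)$. Hence $|J(v)-J(u)|\le Ch\Theta(N)$. Taking the infimum over $u$ proves the first estimate, and Lemma 2.1 gives the others. ///

**Corollary 6.2.** Fix $n\ge1$, $T=4$ and $B\ge B_0$.

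(1). Over the problems in $\mathcal P(\omega,B)$ whose kernels vanish on the diagonal, the supremum of $J_N^*-J^*$ has exact order $h\Lambda(N)$. It is $O(h)$ if and only if $\int_0^1\omega(r)\,dr/r<\infty$.

(2). Over all of $\mathcal P(\omega,B)$, the supremum has exact order $h\Lambda(N)$ in cases (b) and (c).

(3). Let $\gamma\ge0$ and $\omega(r)=\big(1+\frac1{\gamma+1}\log\frac1r\big)^{-\gamma}$ for $r\le1$. The supremum over $\mathcal P(\omega,B)$ is $O(h)$ if and only if $\gamma>1$.

*Proof:* Combine Theorems 4.1 and 6.1, adding zero state components if $n>1$. The function in (3) is a modulus, with $\omega_i$ comparable to $(i+1)^{-\gamma}$. ///

**Remark 6.1.** Suppose that $f$ is absolutely continuous in $t$, with $f_t(\cdot,s,x,u)$ uniformly bounded in $L^p$. If $p>1$, Hölder's inequality gives case (b), and convergence is of first order. The kernels (4.2) used in Theorem 4.1(1) are piecewise linear in $t$, so for $p=1$ the exact order is $h\sqrt{\log N}$. Thus the hypothesis $p=\infty$ of [Bel] can be weakened to any $p>1$, but not to $p=1$. ///

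**Remark 6.2.** We have not determined the exact order when none of (a), (b), (c) holds. There the two bounds differ by a power of $\log\log N$, and we do not know whether Dini's condition alone suffices. Also, Theorem 4.1 makes no assertion about kernels that are uniformly Lipschitz in $u$ on a fixed control set. ///

## 7. Remarks on the scheme with Lipschitz controls.

The scheme of [Bel, Section 4] minimizes $J^h$ under the constraint $|u_{j+1}-u_j|\le Lh$ and interpolates the minimizer linearly. We denote the result by $\tilde u_{h,L}$, taking it to be constant on the last step. One might try to reach $J^*$ by letting $L$ grow with $N$. We determine what this can achieve, using a variant of Bolza's classical example for the lower bound.

In this section $\omega(r)=\min(r,1)$, the functions $f$ and $F$ are also $B$-Lipschitz in $u$, and $\mathbf U$ is convex with diameter at most $B$. Controls are measured in the maximum norm.

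**Theorem 7.1.** For $L\ge1$,
$$J(\tilde u_{h,L})-J^*\le C(L^{-1/2}+Lh),$$
which is $O(h^{1/3})$ for $L=h^{-2/3}$. Conversely, for each $N\ge16$ there is a problem with $T=1$, $n=m=2$ and an absolute $B$ such that
$$J(\tilde u_{h,L})-J^*\ge c\,h^{1/3}$$
for every $L>0$ and every choice of discrete minimizer.

*Proof:* Theorem 6.1 provides a step control with $\lceil\sqrt L\rceil+1$ steps and cost at most $J^*+CL^{-1/2}$. Extend it constantly to the left, and take its backward moving average over a window of length $B/L$. The average is an $L$-Lipschitz control. It differs from the step control on a set of measure at most $CL^{-1/2}$, so by Gronwall's inequality its cost is also at most $J^*+CL^{-1/2}$. Its grid values satisfy the discrete constraint. Two applications of Lemma 2.1 give the upper bound.

For the converse, let $\mathbf U=[-1,1]^2$, $x_0=0$, $F_0=0$, $f=u$, and
$$F=\sum_{i=1}^2\Big(|x^{(i)}|+\big||u^{(i)}|-a_i\big|\Big),\qquad a_1=1,\quad a_2=\tfrac12h^{1/3}.$$
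Rapid alternation between $\pm a_i$ shows that $J^*=0$. The discrete problem separates into its two coordinates. Put $L_0=h^{-2/3}$.

Suppose first that $L\le L_0$, and consider the first coordinate. Divide $[0,1]$ into $\lceil\sqrt{L_0}\rceil$ equal intervals, of length $l\ge1/(2\sqrt{L_0})$. If $|u|\ge\frac12$ throughout an interval, the integral of $|x|$ over it is at least $l^2/8$. Otherwise $|u|\le\frac34$ on a subinterval of length $1/(4L_0)$. Either way, the interval costs at least $1/(32L_0)$. The total is at least $h^{1/3}/32$.

Suppose next that $L>L_0$, and consider the second coordinate, writing $a=a_2$. The sequence $a,-a,a,\dots$ is feasible. Every discrete minimizer therefore satisfies
$$\sum_{j<N}\Big(|x_j^h|+\big||u_j|-a\big|\Big)\le a/2. \qquad\text{--- (7.1)}$$
In particular, $a/2\le|u_j|\le3a/2$ for all $j$.

Take $\lfloor N/16\rfloor\ge N/32$ disjoint groups of 16 consecutive indices. If $u_j$ keeps its sign on a group, then $x_j^h$ is monotone there, with increments of size at least $ah/2$. Such a group contributes at least $32ah$ to (7.1), so there are at most $N/64$ of them. It follows that $u_j$ changes sign at least $N/64$ times.

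At each change, the linear interpolant spends a time at least $h/3$ in $[-a/2,a/2]$, at a cost of at least $ah/6$. The total is at least $a/384=h^{1/3}/768$. ///

For the same class of problems, Theorem 6.1 gives the order $h$ once the constraint is omitted and the discrete control is held constant on each step.
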